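# SPI-Optimizer Revisited: a Triangle-Inequality Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

To damp oscillation, the SPI-Optimizer of Wang et al. discards the momentum in every coordinate where its sign disagrees with the gradient. Its convergence proof expands the squared error, bounds the momentum terms by three auxiliary inequalities, and invokes an external lemma on recurrences. We ask whether the momentum terms need to be expanded at all, and find that they do not. In the root-mean-square norm, an SGD step contracts the error by a factor $\rho$, and the triangle inequality shows that momentum adds at most $\alpha$ times the sum of the last two errors. Linear convergence follows whenever $\rho+2\alpha<1$. This covers the whole original parameter range with a strictly better rate, and it shows at once that the bound for SPI is no larger than the bound for classical momentum. An exact example shows that this comparison of bounds does not extend to a comparison of actual speeds.

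## 1. Introduction

Momentum [2] is a standard companion of stochastic gradient descent (SGD), but accumulated gradients can carry the iterate past the optimum. Following the control-theoretic view of An et al. [3], Wang et al. [1] proposed the integral-Separated PI optimizer (SPI), which switches the momentum off coordinate by coordinate. For a strongly convex, smooth loss and an explicit range of parameters, their theorem makes two assertions:

1. SPI converges.
2. SPI is faster than SGD with momentum (MOM). The argument given for this is that its one-step error bound is tighter.

Their proof squares the whole update. This produces six terms, three of which involve the switch. Each of these three needs its own inequality in a seminorm that depends on the switch. The resulting recurrence is passed to a lemma of Loizou and Richtárik [4], and a quadratic inequality is solved for the momentum parameter.

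We instead keep the SGD step and the momentum apart. Let $e_k$ be the root-mean-square error, $\rho$ the contraction factor of SGD, $\alpha$ the momentum parameter, and $\Lambda_kv_k$ the momentum that survives the switch. The whole argument is the chain

$$
e_{k+1}\;\le\;\rho e_k+\alpha\|\Lambda_kv_k\|\;\le\;\rho e_k+\alpha(e_k+e_{k-1}).
$$

The right-hand side gives convergence, and the middle expression gives the comparison with MOM. Our contributions are as follows.

- We prove the convergence theorem of [1] from the elementary SGD estimate, the triangle inequality and a one-line induction. No lemma of [1] or [4] is used.
- We lose nothing in doing so. The hypotheses are weaker, the range of $\alpha$ is larger, and the guaranteed rate is strictly better.
- We prove assertion 2 as a comparison of bounds, which is what [1] derives. Read as a claim about actual speed throughout the stated range, it is false, and we give a counterexample.

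## 2. Related Work

The closest work is [1], which contains the only earlier proof of this theorem that we know of. Its squared-error expansion follows the pattern of the stochastic heavy-ball analysis in [4]. We keep the device from [1] of writing the switch as a diagonal matrix.

Other methods also suppress momentum that opposes the gradient. O'Donoghue and Candès [5] restart the entire momentum vector. Liang et al. [6] mask the update by coordinate and prove a one-step comparison with the unmasked method, while noting that such comparisons need not persist over many steps.

The tools we use are standard. The SGD estimate is a textbook computation; its deterministic form under our hypotheses appears in [7, Proposition 1]. Treating inertia as a perturbation of a contraction is folklore. Maulén, Fierro and Peypouquet [8] study deterministic contractions with scalar inertia, and show by a scalar example that inertia can help or hurt.

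For stochastic momentum, Lee, Zummo and Wu [9] also work with unsquared $L^p$ norms and compare with an SGD step. They cover every momentum parameter below one, for small enough steps, using a change of variables and a $2\times2$ matrix recursion. Their change of variables cancels the momentum term only when no switch is present. Our point is that the theorem of [1] needs neither that construction nor the original expansion.

## 3. SPI-Optimizer in the Root-Mean-Square Norm

Section 3.1 fixes the setting and splits the error into two parts. Section 3.2 states the results, and Section 3.3 discusses their scope. Complete proofs are in the supplementary material.

### 3.1. Pre-analysis of the Error

Write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$, and $\|Z\|=(\mathbf E|Z|^2)^{1/2}$ for a random vector $Z$. Fix a learning rate $r>0$, a momentum parameter $\alpha>0$, and starting points $\theta_{-1},\theta_0$. With $g_k$ the stochastic gradient of the loss $f$ at $\theta_k$, the update is

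$$
\theta_{k+1}=\theta_k-rg_k-\alpha\Lambda_kv_k,\qquad v_k=\theta_{k-1}-\theta_k. \tag{1}
$$

Here $\Lambda_k$ is a *mask*, that is, a random diagonal matrix with entries in $\{0,1\}$. SPI takes the $i$-th entry to be $1$ when $g_k^{(i)}v_k^{(i)}>0$, and $0$ otherwise. MOM takes $\Lambda_k=I$.

**Assumptions.** Let $\theta_*$ be the minimizer of $f$, and put $x_k=\theta_k-\theta_*$ and $e_k=\|x_k\|$. Let $\mathcal F_k$ be the history before $g_k$ is drawn. For constants $0<\mu\le L$, we assume

$$
\mathbf E[g_k\mid\mathcal F_k]=\nabla f(\theta_k),\qquad
\langle\nabla f(\theta_k),x_k\rangle\ge\mu|x_k|^2,\qquad
\mathbf E[|g_k|^2\mid\mathcal F_k]\le L^2|x_k|^2. \tag{2}
$$

The hypotheses used in [1] imply (2). There the gradients are unbiased, $f$ is $\mu$-strongly convex, and $|g_k|\le L|x_k|$ is assumed for every sample. In both versions, the last condition makes the gradient noise vanish at $\theta_*$. Define

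$$
\rho=\sqrt{1-2r\mu+r^2L^2},
$$

which is real because the radicand is at least $(1-r\mu)^2$.

**The original guarantee.** The parameter range in [1] is

$$
0<r<\frac{2\mu}{L^2},\qquad
0<\alpha<\frac{-A+\sqrt{A^2+16(2r\mu-r^2L^2)}}{8},\qquad A=4+4r+rL^2 .
$$

For positive $r$ and $\alpha$, this is equivalent to

$$
4\alpha^2+A\alpha<1-\rho^2. \tag{3}
$$

The final bound in [1], which is also its bound for MOM, is $e_{k+1}^2\le be_k^2+b'e_{k-1}^2$, where

$$
b=\rho^2+3\alpha+2\alpha^2+r\alpha(2+L^2),\qquad b'=\alpha+2\alpha^2+2r\alpha .
$$

This recurrence yields $e_k^2=O(q^k)$, with $q$ the positive root of $q^2=bq+b'$.

**Splitting the error.** Subtracting $\theta_*$ from (1) gives

$$
x_{k+1}=\underbrace{(x_k-rg_k)}_{\text{SGD step}}-\underbrace{\alpha\Lambda_kv_k}_{\text{retained momentum}}. \tag{4}
$$

The two parts are correlated, since the SPI mask depends on $g_k$. Squaring (4) creates cross terms that must then be estimated. The triangle inequality for $\|\cdot\|$ holds under any correlation, so it avoids these terms entirely.

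### 3.2. Convergence Analysis

**Theorem.** *Assume (2) and $\rho+2\alpha<1$. Let $\lambda$ be the positive root of $\lambda^2=(\rho+\alpha)\lambda+\alpha$. The following hold for every choice of masks, and in particular for SPI.*

1. *We have $\lambda<1$ and*
$$
\mathbf E|\theta_k-\theta_*|^2\le C^2\lambda^{2k}\quad(k\ge0),\qquad C=\max\{e_0,\lambda e_{-1}\}.
$$
*Moreover, $\theta_k\to\theta_*$ almost surely. For zero initial momentum, $C=e_0$.*

2. *Put $U_k(\Lambda)=\rho e_k+\alpha\|\Lambda v_k\|$. Then*
$$
e_{k+1}\le U_k(\Lambda_k)\le U_k(I),
$$
*where $U_k(I)$ is the bound for a MOM step from the same state. The second inequality is strict exactly when the mask discards a nonzero momentum coordinate with positive probability.*

**Corollary.** *Assume (2) and the original condition (3). Then $\rho+2\alpha<1$, so the Theorem applies. Furthermore,*

$$
U_k(I)^2\le be_k^2+b'e_{k-1}^2\qquad\text{and}\qquad\lambda^2<q .
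$$

Thus the range, the final recurrence and the rate of [1] are all recovered.

### 3.3. Discussion

**The comparison with MOM.** In [1], assertion 2 rests on a one-step bound that can only decrease when $I$ is replaced by $\Lambda_k$. Part 2 of the Theorem establishes this property for a shorter bound, which depends on the mask only through the retained momentum. By the Corollary, our bound for SPI is also no larger than the bound for MOM in [1].

**Scope.** The proof never uses the sign rule, so it also covers the thresholded variant CI-$\beta$ of [1]. Like the original theorem, it concerns small momentum and does not reach values such as $\alpha=0.9$.

## 4. Exact Comparisons

### 4.1. Comparison with the Original Guarantee

Take $\mu=L=r=1$, so that $\rho=0$. Condition (3) requires $\alpha<(\sqrt{97}-9)/8\approx0.106$, whereas the Theorem allows $\alpha<1/2$. At $\alpha=0.1$, the guaranteed factor for the mean-square error improves from $q\approx0.955$ to $\lambda^2\approx0.137$.

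The gap can be arbitrarily large. Multiplying $f$ by $c>0$ and dividing $r$ by $c$ leaves the iterates unchanged, and also leaves $\rho$ and $\lambda$ unchanged. In this example, however, (3) then forces $\alpha<1/(4+4/c+c)$, which tends to zero as $c\to\infty$.

### 4.2. Comparison with MOM

Take $f(\theta)=\theta^2/2$ on $\mathbb R$ with exact gradients, so that $\mu=L=1$. Let $\theta_{-1}=\theta_0=1$ and $\alpha=1/20$. Condition (3) becomes $0.21+r/4<2r-r^2$, which holds for all three learning rates below.

| $r$ | $\theta_k$ for SPI | $\theta_k$ for MOM | Faster method |
|---|---|---|---|
| $3/5$ | $4\cdot4^{-k}-3\cdot5^{-k}$ | $4\cdot4^{-k}-3\cdot5^{-k}$ | neither |
| $21/20$ | $(-1/20)^k$ | $(-1/20)^{\lceil k/2\rceil}$ | SPI |
| $3/2$ | $(-1/2)^k$ | $6(-1/4)^k-5(-1/5)^k$ | MOM |

The MOM column is verified by substitution into $\theta_{k+1}=(21/20-r)\theta_k-\theta_{k-1}/20$.

For SPI, the first step uses no momentum, since $v_0=0$. When $r=3/5$, the MOM trajectory has $\theta_k>0$ and $v_k=12(4^{-k}-5^{-k})>0$ for $k\ge1$. The mask therefore stays equal to $1$, and the two methods coincide. When $r>1$, a plain gradient step gives $g_k=(1-r)\theta_{k-1}$ and $v_k=r\theta_{k-1}$, which have opposite signs. By induction, SPI always discards its momentum, and $\theta_k=(1-r)^k$.

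The second row confirms that SPI is strictly faster for some admissible parameters. In the third row, its error decays like $2^{-k}$ while that of MOM decays like $4^{-k}$. Hence assertion 2 cannot hold for actual speeds throughout the range (3).

Passing to worst-case rates does not repair it. When $\mu=L=1$, assumption (2) gives $\mathbf E|g_k-x_k|^2\le0$. So in every admissible problem with zero initial momentum, each coordinate of $x_k$ follows a multiple of the trajectory in the table.

## 5. Conclusion

Measured in the root-mean-square norm, an SPI step is a contraction plus a momentum term that the switch can only shorten. This observation proves the convergence theorem of Wang et al., together with its comparison of bounds, on a larger range and with a better rate. Whether SPI actually outruns MOM depends on the parameters, even for a scalar quadratic.

## References

[1] D. Wang, M. Ji, Y. Wang, H. Wang, and L. Fang. SPI-Optimizer: an integral-separated PI controller for stochastic optimization. arXiv:1812.11305, 2018.

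[2] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17, 1964.

[3] W. An, H. Wang, Q. Sun, J. Xu, Q. Dai, and L. Zhang. A PID controller approach for stochastic optimization of deep networks. In *CVPR*, 2018.

[4] N. Loizou and P. Richtárik. Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods. arXiv:1712.09677, 2017.

[5] B. O'Donoghue and E. Candès. Adaptive restart for accelerated gradient schemes. arXiv:1204.3982, 2012.

[6] K. Liang, L. Chen, B. Liu, and Q. Liu. Cautious optimizers: improving training with one line of code. arXiv:2411.16085, 2024.

[7] C. Guille-Escuret, B. Goujaud, A. Ibrahim, and I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. arXiv:2203.00342, 2022.

[8] J. J. Maulén, I. Fierro, and J. Peypouquet. Inertial Krasnoselskii–Mann iterations. arXiv:2210.03791, 2022.

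[9] Y. Lee, J. Zummo, and W. B. Wu. A nonlinear time-series theory for constant-step SGD with momentum. arXiv:2610.16034, 2026.

---

# Supplementary Material

## 1. Convergence Proof of SPI-Optimizer

By (2), the SGD step satisfies

$$
\mathbf E\big[|x_k-rg_k|^2\mid\mathcal F_k\big]
=|x_k|^2-2r\langle\nabla f(\theta_k),x_k\rangle+r^2\,\mathbf E\big[|g_k|^2\mid\mathcal F_k\big]
\le\rho^2|x_k|^2,
$$

so $\|x_k-rg_k\|\le\rho e_k$. A mask never lengthens a vector, and $v_k=x_{k-1}-x_k$. The triangle inequality applied to (4) therefore gives

$$
\boxed{\,e_{k+1}\le\rho e_k+\alpha\|\Lambda_kv_k\|\le\rho e_k+\alpha\|v_k\|\le(\rho+\alpha)e_k+\alpha e_{k-1}.\,} \tag{5}
$$

In particular, every $e_k$ is finite. The first two inequalities are part 2. The condition for strictness follows from $\|v_k\|^2-\|\Lambda_kv_k\|^2=\|(I-\Lambda_k)v_k\|^2$.

For part 1, the polynomial $t^2-(\rho+\alpha)t-\alpha$ is negative at $0$ and positive at $1$, so $0<\lambda<1$. The bound $e_j\le C\lambda^j$ holds for $j=-1,0$ by the choice of $C$. If it holds for $j=k-1,k$, then (5) gives

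$$
e_{k+1}\le C\lambda^{k-1}\big((\rho+\alpha)\lambda+\alpha\big)=C\lambda^{k+1}.
$$

Finally, $\mathbf E\sum_k|x_k|^2<\infty$, so $x_k\to0$ almost surely. ∎

## 2. Recovering the Original Constants

We now prove the Corollary. Condition (3) gives $4\alpha<1-\rho^2\le2(1-\rho)$, that is, $\rho+2\alpha<1$. This already establishes convergence on the whole range of [1].

To compare the bounds, use Cauchy–Schwarz and $\rho<1$. For all real $s,t$,

$$
\big((\rho+\alpha)s+\alpha t\big)^2\le(\rho+2\alpha)\big((\rho+\alpha)s^2+\alpha t^2\big)\le bs^2+b't^2,
$$

and the last inequality is strict when $t\ne0$. Taking $(s,t)=(e_k,e_{k-1})$ and using (5) gives $U_k(I)^2\le be_k^2+b'e_{k-1}^2$. Taking $(s,t)=(\lambda,1)$ gives $\lambda^4<b\lambda^2+b'$, so $\lambda^2<q$. ∎
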